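# Necessary and Sufficient Conditions for Posterior Consistency under Arbitrary Mixtures of $g$-Priors, with Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize sup-norm posterior consistency in the normal linear model for *every* sequence of hyperpriors on Zellner's $g$, allowing the number of regressors $p$ to be proportional to the sample size $n$. The criterion is deterministic, and it has one form for convergence in probability and another for almost sure convergence. When $\log(1+g)$ has a log-concave prior, we also find the exact order of the posterior error for every full-rank design, every norm and every $p<n$. In particular, the sufficient condition of Sparks, Khare and Ghosh (2015) for the Zellner–Siow prior is necessary under their assumptions, but not when $p/n\to1$.

## 1. Introduction

The $g$-prior of Zellner (1986) reduces the choice of a prior covariance for regression coefficients to the choice of one number. That number governs shrinkage, so it is usually estimated (George and Foster, 2000) or given a hyperprior. Familiar hyperpriors include those of Zellner and Siow (1980), Liang et al. (2008), Maruyama and George (2011) and Bayarri et al. (2012).

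A basic frequentist requirement is that the resulting posterior concentrate at the true coefficients. Much of the asymptotic theory of $g$-priors concerns model selection instead; see, for example, Moreno, Girón and Casella (2015). For estimation with $p$ fixed, Petrone, Rousseau and Scricciolo (2014) study the empirical Bayes posterior, and Li and Clyde (2018) prove consistency for several mixtures. For growing $p$, Ghosal (1999), Bontemps (2011) and Armagan et al. (2013) give sufficient conditions under other priors, without a prior on the error variance.

The closest work, and the strongest we know of on this problem, is Sparks, Khare and Ghosh (2015), henceforth SKG. They use the sup norm, a well-conditioned design and $p/n\to\alpha<1$, and they first characterize consistency for deterministic $g$. Let $d$ be the prior mean minus the true coefficient vector. Their other three theorems involve a condition on subsequences that is equivalent to
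$$
\frac pn\cdot\frac{\|d\|_\infty}{1+\|d\|_2^2}\to0. \tag{C}
$$
They show that (C) is necessary and sufficient for the empirical Bayes and hyper-$g$ posteriors, and sufficient for the Zellner–Siow posterior. They leave open both its necessity in the last case and the behavior of other hyperpriors.

We go beyond these results in three ways. First, Theorem 2 gives a necessary and sufficient condition for every sequence of hyperpriors with a proper posterior. Second, for a class containing the deterministic, hyper-$g$ and Zellner–Siow choices, Theorems 3 and 4 give matching upper and lower bounds on the posterior error. These hold in any norm, with no eigenvalue assumption and no restriction on $p/n$, and they settle the Zellner–Siow question. Third, Theorem 5 identifies the fixed hyperpriors with monotone tails for which (C) is the exact condition.

We take the posterior formulas and the two quantities in (5) from SKG, whose Lemma 11 is a precursor of our Theorem 1. Comparing a data-driven hyperparameter with a deterministic one is a familiar idea in nonparametrics (Rousseau and Szabó, 2017). Our comparison rests on the monotonicity argument of Efron (1965) and on the theorem of Prékopa (1973).

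Section 2 treats arbitrary hyperpriors, Section 3 log-concave ones, Section 4 the standard models and Section 5 fixed hyperpriors. Each closes with a discussion. Section 6 summarizes, and the Appendix contains the proofs.

## 2. General Hierarchical Model

We usually suppress the index $n$. The first assumption below is always in force. The other two are used only where stated.

- **(A1)** $Y\sim N_n(X\beta,\sigma^2I_n)$, where $X$ is a nonrandom $n\times p$ matrix of rank $p$ and $1\le p<n$.
- **(A2)** $\limsup p/n<1$.
- **(A3)** The eigenvalues of $X^TX/n$ lie in a fixed compact subset of $(0,\infty)$.

The Bayesian model $P_M$ has priors
$$
\beta\mid\sigma^2,g\sim N_p\big(\gamma,\,g\sigma^2(X^TX)^{-1}\big),\qquad
\pi(\sigma^2)\propto(\sigma^2)^{-a/2-1}e^{-b/(2\sigma^2)},\qquad g\sim\pi_n .
$$
Here $\gamma=\gamma_n$ is nonrandom, and $a\in\mathbb R$ and $b\ge0$ are fixed. The hyperprior $\pi_n$ is any measure on $[0,\infty)$ with $0<\int(1+g)^{-p/2}\pi_n(dg)<\infty$, which is the condition for a proper posterior. Under the true law $P_0$, we have $\beta=\beta_{0n}$ and $\sigma^2=\sigma_0^2>0$, with $\sigma_0$ fixed.

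**Definition.** Let $\|\cdot\|$ be a norm on $\mathbb R^p$, possibly depending on $n$, and let $\mathcal E=\|\beta-\beta_0\|$. The posterior is *consistent* if $P_M(\mathcal E>\epsilon\mid Y)\to0$ in $P_0$-probability for every $\epsilon>0$. It is *strongly consistent* if the convergence is almost sure, whatever the joint law of the samples for different $n$.

Almost sure convergence under one given joint law, as in SKG, lies between these two notions.

Let $\hat\beta$ be the least squares estimator, and put
$$
\begin{gathered}
q=n-p,\quad m=n+a,\quad d=\gamma-\beta_0,\quad \lambda=\|Xd\|_2^2/\sigma_0^2,\quad\theta=p+\lambda,\\
\xi=\hat\beta-\beta_0,\quad S=\|Y-X\hat\beta\|_2^2,\quad T=\|X(\hat\beta-\gamma)\|_2^2,\quad R=\frac T{S+b},\quad \bar R=\frac\theta q .
\end{gathered}
$$
We take $n$ large enough that $m>0$. Under $P_0$, the variable $S/\sigma_0^2\sim\chi^2_q$ is independent of $\xi$, and $T/\sigma_0^2$ is noncentral $\chi^2_p$ with mean $\theta$. Throughout,
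$$
h=1+g,\qquad s=1/h,\qquad x=\log h .
$$

By conjugacy, the posterior of $g$ is $Q_R$, where
$$
Q_r(dg)\propto h^{-p/2}(1+r/h)^{-m/2}\,\pi_n(dg). \tag{1}
$$
We write $\bar Q=Q_{\bar R}$, which is nonrandom. Given $g$, a posterior draw has the representation
$$
\beta-\beta_0=sd+(1-s)\xi+\sqrt{1-s}\;\sigma Z,\qquad \sigma^2=(S+b+sT)/W, \tag{2}
$$
where $Z\sim N_p(0,(X^TX)^{-1})$ and $W\sim\chi^2_m$ are independent of each other and of $(Y,g)$. The formulas of SKG have $m=n+a-2$, which only relabels $a$.

Let $\mathbb P$ be the joint law of data from $P_0$ and a draw from the posterior. We write $A\lesssim_P B$ if $\lim_{K\to\infty}\limsup_n\mathbb P(A>KB)=0$, and $A\asymp_PB$ if this holds in both directions. The symbols $\lesssim$ and $\asymp$ denote bounds with constants independent of $n$.

Set $w=E\|Z\|$, so that least squares has risk $\sigma_0w$, and define
$$
\rho(g)=s\|d\|+w\sqrt{(1-s)(1+s\lambda/n)} . \tag{3}
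$$
Two elementary lemmas allow us to identify $\rho(g)$ as the size of the posterior error.

**Lemma 1.** For all $z\in\mathbb R^p$ and $\eta>0$, we have $P(\|z+Z\|\le\eta w)\le(2\eta)^{2/3}$. Also $\|d\|\le\sqrt{\pi/2}\,\sigma_0w\sqrt\lambda$.

**Lemma 2.** We have $\log\{T/(\sigma_0^2\theta)\}=O_P(\theta^{-1/2})$ and $\log\{(S+b)/(\sigma_0^2q)\}=O_P(q^{-1/2})$. Hence $\log(R/\bar R)=O_P(\min(q,\theta)^{-1/2})$.

**Theorem 1.** For every design, norm and sequence of hyperpriors, $\mathcal E\asymp_P\rho(g)$. The same holds if $g$ in (2) is drawn from any distribution that depends on the data only through $R$.

For the rest of this section, assume (A2) and (A3) and use the sup norm. Then
$$
w\asymp\sqrt{\log(2p)/n},\qquad\lambda\asymp n\|d\|_2^2. \tag{4}
$$
The first relation follows from the Gaussian maximal inequality and Sudakov's inequality applied to the $2p$ variables $\pm Z_i$. Neither relation uses (A2).

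Put $V=n^{-1}\log(2p)\|d\|_2^2$ and $B(\epsilon)=B_1(\epsilon)\cup B_2(\epsilon)$, where
$$
B_1(\epsilon)=\Big\{g:\frac{\|d\|_\infty}{1+g}>\epsilon\Big\},\qquad
B_2(\epsilon)=\Big\{g:\frac{gV}{(1+g)^2}>\epsilon\Big\}. \tag{5}
$$

**Lemma 3.** The posterior is consistent if and only if $Q_R(B(\epsilon))\to0$ in probability for every $\epsilon>0$. Under any joint law of the samples, the same equivalence holds with almost sure convergence on both sides.

To remove the random variable $R$ from this condition, define
$$
\tau^2=\frac2q+\frac{2p+4\lambda}{\theta^2},\qquad
\Delta=\frac{\log(R/\bar R)}\tau,\qquad
J=\{r:|\log(r/\bar R)|\le\tau\log n\}.
$$
In the next two lemmas, $\epsilon$ is fixed and $n\to\infty$ through indices with $B(\epsilon)\ne\emptyset$. For these indices $\|d\|_2^2\ge\min(\epsilon,\epsilon^2)$, so $\theta\gtrsim n$ and $\tau\asymp n^{-1/2}$.

**Lemma 4.** Let $I=\{g:h<2V/\epsilon\}$. For large $n$ and all $r,r'\in J$,
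$$
Q_r(B_2(\epsilon))\,Q_{r'}(I)\le2\,Q_{r'}(B_2(\epsilon))\,Q_r(I). \tag{6}
$$
If also $r'\le r$, then $Q_r(B(\epsilon))\le3\,Q_{r'}(B(\epsilon))$.

**Lemma 5.** Uniformly in $0\le t\le\log n$, we have $P_0(\pm\Delta\ge t)=(1+o(1))\Phi(-t)$, where $\Phi$ is the standard normal distribution function.

Our criterion is stated in terms of the deterministic numbers
$$
t_n(\epsilon)=\inf\big\{t\ge0:\ Q_{\bar Re^{-t\tau}}(B(\epsilon))>\epsilon\big\},\qquad\inf\emptyset=\infty .
$$

**Theorem 2.** Assume (A1)–(A3), and let $\pi_n$ be any sequence of hyperpriors. In the sup norm:

1. The posterior is consistent if and only if $t_n(\epsilon)\to\infty$ for every $\epsilon>0$.
2. It is strongly consistent if and only if $\sum_n\Phi(-t_n(\epsilon))<\infty$ for every $\epsilon>0$.

### 2.1 Interpretations and Implications

The set $B(\epsilon)$ consists of the values of $g$ that produce too much bias or too much spread. The number $t_n(\epsilon)$ counts the standard deviations by which $\log R$ must fall before these values receive appreciable posterior mass.

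If $\pi_n$ is a point mass at $g_n$, then $t_n(\epsilon)$ is $0$ or $\infty$. Both parts of Theorem 2 then say that, for each $\epsilon$, eventually $g_n\notin B(\epsilon)$. This is Theorem 1 of SKG, with $\log(2p)$ replacing $\log p$ so that $p=1$ is covered.

In general the fluctuations of $R$ cannot be ignored. Take $X^TX=nI_p$, $p=\lfloor n/2\rfloor$ and $d=\mathbf e_1$, the first coordinate vector. Let $\pi_n$ have atoms at $1$ and $n$. For $\epsilon<1/2$ and large $n$, only the first atom lies in $B(\epsilon)$. Its log odds under $Q_{\bar Re^{-t\tau}}$ increase in $t$, with slope of order $\sqrt n$ on $[0,\log n]$.

Choose the prior weights so that these odds equal one at $t=u_n\in[1,\sqrt{\log n}]$. Then $t_n(\epsilon)=u_n+O(n^{-1/2})$. With $u_n=1$ the posterior is inconsistent, although $\bar Q(B(\epsilon))\to0$ for every $\epsilon$. With $u_n=\sqrt{\log n}$ it is consistent but not strongly consistent.

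## 3. Log-Concave Hierarchical Model

Call $\pi_n$ *log-concave* if it is a point mass, or if it gives $x=\log(1+g)$ a possibly improper log-concave density $f$. No uniformity in $n$ is required.

Differentiation shows that this class contains the hyper-$g$ prior $(1+g)^{-c/2}$, the hyper-$g/n$ prior $(1+g/n)^{-c/2}$ with $c\ge0$, and the beta-prime priors $g^k(1+g)^{-l}$ with $k\ge0$. The class is closed under truncation to intervals. For $n\ge3$ it also contains the Zellner–Siow prior $g^{-3/2}e^{-n/(2g)}$, for which
$$
(\log f)''(x)=\frac h{2g^2}\Big(3-n-\frac{2n}g\Big)<0 .
$$

**Lemma 6.** Suppose $f$ is log-concave. Let $x_y(\cdot)$ and $\mu(y)$ be the quantile function and mean of $x$ under $Q_{e^y}$. Then:

1. $|x_y(v)-x_{y'}(v)|\le|y-y'|$ for $0<v<1$.
2. $Q_{e^y}(x\le\eta\mu(y))\le\eta$ for $0<\eta<1$.
3. $|(\log\mu)'(y)|\le2+(me^{-|y|})^{1/2}$.

**Theorem 3.** Let every $\pi_n$ be log-concave.

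1. For every design and norm, the posterior draw can be coupled with a variable $\bar g\sim\bar Q$, independent of the data, so that
$$
g\asymp_P\bar g\qquad\text{and}\qquad\|\beta-\beta_0\|\asymp_P\rho(\bar g).
$$
In particular, the posterior is consistent if and only if $\bar Q(\rho>\epsilon)\to0$ for every $\epsilon>0$.
2. Under (A2) and (A3), in the sup norm, consistency and strong consistency are both equivalent to $\bar Q(B(\epsilon))\to0$ for every $\epsilon>0$.

### 3.1 Interpretations and Implications

Part 1 determines every contraction rate. For any $\epsilon_n>0$, we have $\mathcal E\lesssim_P\epsilon_n$ if and only if $\rho(\bar g)\lesssim_P\epsilon_n$, and likewise for lower bounds. The design, the norm and the truth enter only through $w$, $\|d\|$ and $\lambda$. Part 2 shows that log-concavity rules out both phenomena in the example of Section 2.1.

## 4. Hyper-$g$-Prior, Zellner–Siow and Empirical Bayesian Models

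We allow the hyper-$g$ prior to be truncated:
$$
\pi_n(dg)=(1+g)^{-c/2}\,1\{g\ge G\}\,dg, \tag{7}
$$
with $c$ fixed and $G=G_n\ge0$. The usual prior has $G=0$. The robust prior of Bayarri et al. (2012) has $c=3$ and $1+G\asymp n/p$.

The empirical Bayes posterior uses (2) with the maximizer of the marginal likelihood, given by $1+\hat g=\max\{1,(q+a)R/p\}$. The conditions on $q$ below hold for large $n$ whenever $q\to\infty$.

**Theorem 4.** For every design, norm and sequence $\beta_{0n}$, the following hold.

1. Under (7), with $p+c>2$ and $q+a+2>c$, we have $g\asymp_Pg^*:=G+\lambda/p+\min(p,q)^{-1/2}$, and
$$
\|\beta-\beta_0\|\asymp_P\frac{\|d\|}{1+G+\lambda/p}+w\sqrt{\min(1,g^*)} .
$$
2. Under the Zellner–Siow prior, with $q+a>1$, we have $g\asymp_Pg^*:=(n+\lambda)/p+\sqrt{(n+\lambda)/q}$, and
$$
\|\beta-\beta_0\|\asymp_P\frac{\|d\|}{g^*}+w .
$$
3. Under the empirical Bayes posterior, with $q+a>0$,
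$$
\|\beta-\beta_0\|+w\asymp_P\frac{\|d\|}{1+\lambda/p}+w .
$$

**Corollary 1.** Assume (A3) and the conditions of Theorem 4, and use the sup norm. The hyper-$g$ posterior with $G=0$ and the empirical Bayes posterior are consistent if and only if (C) holds. The Zellner–Siow posterior is consistent if and only if
$$
\Big(1-\frac pn\Big)\cdot\frac pn\cdot\frac{\|d\|_\infty}{1+\|d\|_2^2}\to0 .
$$
Under (A2), condition (C) is therefore necessary and sufficient for both consistency and strong consistency of the Zellner–Siow posterior.

### 4.1 Interpretations and Implications

The last statement answers the question of SKG. The agreement between the three models does, however, depend on their assumptions. If (A3) holds and $p/n\to1$, the Zellner–Siow posterior is consistent at every truth, while the other two fail at $d=\mathbf e_1$.

Without (A3), the models can differ even when $p=o(n)$. Take $p\to\infty$, $X^TX=\operatorname{diag}(p,n,\dots,n)$ and $d=\mathbf e_1$. Then $w\to0$ and $\lambda\asymp p$, so only the Zellner–Siow posterior is consistent.

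The models also have different rates. Under (A3), in the sup norm, maximizing the expressions in Theorem 4 over $d$ gives the following orders.

| Model | Worst-case rate |
|---|---|
| Hyper-$g$, empirical Bayes | $\sqrt{p/n}$ |
| Zellner–Siow | $\sqrt{\log(2p)/n}+\min\{p/n,\sqrt{1-p/n}\}$ |
| Truncated prior (7) | $\sqrt{\log(2p)/n}+\sqrt{p/\{n(1+G)\}}$ |

Thus the hyper-$g$ posterior attains the least squares rate at every truth only when $p$ is bounded. Under (A2), the Zellner–Siow posterior does so exactly when $p=O(\sqrt{n\log n})$.

Truncation repairs the inconsistency found by SKG. By the table, any $G_n\to\infty$ gives consistency at every truth. If $G\ge p$, then $1+G+\lambda/p\ge2\sqrt\lambda$, so Lemma 1 and Theorem 4 give $\|\beta-\beta_0\|\asymp_Pw$. This one prior attains the least squares rate for every design, norm and truth.

## 5. Fixed-Hyperprior Hierarchical Model

We now ask which other hyperpriors have (C) as their exact condition. Log-concavity is not assumed.

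**Theorem 5.** Assume (A1)–(A3) and use the sup norm.

1. Suppose the $\pi_n$ are probability measures with $\pi_n([0,K])\ge e^{-Kn}$ for some $K$ and all large $n$. Then (C) is necessary for consistency. This covers every fixed proper hyperprior.
2. Suppose $\pi_n=\pi$ is a fixed probability measure under which $x=\log(1+g)$ has an eventually nonincreasing density $f$. If
$$
f\text{ is eventually positive and }\ \liminf_{x\to\infty}f(x+1)/f(x)>0, \tag{8}
$$
then (C) implies strong consistency. If (8) fails, the posterior is inconsistent at some sequence $\beta_{0n}$ that satisfies (C).

### 5.1 Interpretations and Implications

Condition (8) holds for inverse gamma hyperpriors and for the half-Cauchy prior on $\sqrt g$. It fails for gamma and log-normal hyperpriors.

Part 1 explains why a remedy as strong as truncation is needed. When $p/n\to\alpha\in(0,1)$, proper hyperpriors can be consistent at every truth only if they give superexponentially small mass to bounded sets. The Zellner–Siow prior gives such sets only exponentially small mass.

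## 6. Summary

We have characterized consistency and strong consistency for all mixtures of $g$-priors in the setting of SKG. For log-concave hyperpriors, we have found the exact order of the posterior error for every full-rank design and every norm. Condition (C) is necessary for the Zellner–Siow prior when $\limsup p/n<1$, and a truncated hyper-$g$ prior removes the need for it.

The rates are statements in probability and up to constants, and the almost sure results use (A2) and (A3). Gaussian errors and a nonrandom prior mean are assumed throughout.

## Appendix: Proofs

Constants $C$ may change from line to line.

**Proof of Lemma 1.** Let $v=\max_{\|u\|_2=1}\|(X^TX)^{-1/2}u\|$. By duality, some linear functional $\varphi$ of dual norm one has $\varphi(Z)\sim N(0,v^2)$. Hence $w\ge v\sqrt{2/\pi}$. Since $\|d\|\le v\|Xd\|_2$, the second claim follows.

Let $P_\eta=P(\|Z\|\le\eta w)$. Then $P_\eta\le P(|\varphi(Z)|\le\eta w)\le\eta w/v$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|\le v^2$, so $P_\eta\le4v^2/w^2$ for $\eta\le1/2$. Thus $P_\eta^3\le4\eta^2$, an inequality that is trivial for $\eta>1/2$. By Anderson (1955), shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. ∎

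**Proof of Lemma 2.** Let $U$ be a possibly noncentral chi-square variable with a positive integer number of degrees of freedom and mean $\vartheta$. Then $\operatorname{Var}U\le4\vartheta$. Also $P(U\le\eta\vartheta)\le\sqrt{\eta\vartheta}$, because $U$ dominates the square of a normal variable with unit variance.

If $\vartheta\ge4K^2$, Chebyshev's inequality gives $\sqrt\vartheta\,|\log(U/\vartheta)|\le2K$ with probability at least $1-4/K^2$. Over $\vartheta\le4K^2$, the lower tail bound and Markov's inequality show that $\log(U/\vartheta)$ is tight. Hence $\sqrt\vartheta\log(U/\vartheta)$ is tight over all such $U$. Apply this to $T/\sigma_0^2$ and $S/\sigma_0^2$, and use $\log(1+b/S)\le b/S=O_P(1/q)$. ∎

**Proof of Theorem 1.** Put $A_1=(1-s)w$ and $A_2=\sqrt{1-s}\,\sigma w$. Lemma 2 and (2) give $\sigma^2\asymp_P(q+s\theta)/n$. Since
$$
1-s+(q+s\theta)/n=1+(1-s)q/n+s\lambda/n,
$$
we have $\rho(g)\asymp_Ps\|d\|+A_1+A_2$. Markov's inequality for $\|\xi\|$ and $\|Z\|$ gives
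$$
\big|\mathcal E-s\|d\|\big|\lesssim_PA_1+A_2.
$$
It therefore suffices to prove $A_1+A_2\lesssim_P\mathcal E$. Lemma 1, applied conditionally on everything except $Z$, gives $A_2\lesssim_P\mathcal E$. For $A_1$ we split the indices into two cases.

*Case 1: $q\ge n/2$.* Here $1\lesssim_P\sigma$, so $A_1\lesssim_PA_2$.

*Case 2: $q<n/2$.* We must exclude cancellation between $sd$ and $(1-s)\xi$. Since $\theta>q$, Lemma 2 shows that
$$
F=\{S\ge1/K,\ |\log(R/\bar R)|\le Kq^{-1/2}\}
$$
has probability arbitrarily close to one when $K$ is large. The density of $\log S$ has maximum $(q/2)^{q/2}e^{-q/2}/\Gamma(q/2)\le\sqrt q$. So on $\{S\ge1/K\}$, the density of $\log(S+b)$ is at most $(1+bK)\sqrt q$.

Now $T$ is a function of $\xi$, and $S$ is independent of $\xi$. Hence the law of $(\xi,\log R,g)$, restricted to $F$, is dominated by
$$
(1+bK)\sqrt q\;1\{|y-\log\bar R|\le Kq^{-1/2}\}\;P_0(d\xi)\,dy\,Q_{e^y}(dg).
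$$
Integrating over $\xi$ first and applying Lemma 1 yields
$$
\mathbb P\big(F,\ \|sd+(1-s)\xi\|<\eta\sigma_0A_1\big)\le2K(1+bK)(2\eta)^{2/3}.
$$
Let $\eta\to0$ and then $K\to\infty$. We obtain
$$
A_1\lesssim_P\|sd+(1-s)\xi\|\lesssim_P\mathcal E+A_2\lesssim_P\mathcal E.
$$
The form of the kernel $Q_r$ was not used, which proves the last assertion. ∎

**Proof of Lemma 3.** By (4), uniformly in $g$,
$$
\rho(g)^2\asymp s^2\|d\|_\infty^2+s(1-s)V+(1-s)w^2,\qquad w\to0 .
$$
So under any sequence of laws for $g$, we have $\rho(g)\to0$ in probability if and only if every $B(\epsilon)$ has vanishing probability. Theorem 1 now gives the first claim.

By Gaussian and chi-square tail bounds and the Borel–Cantelli lemma, almost surely $\|\xi\|_\infty\to0$, $S\asymp n$ and $\|X\xi\|_2^2=O(n)$. Fix such a data sequence. Since $|\sqrt T-\sigma_0\sqrt\lambda|\le\|X\xi\|_2$, we have $S+b+sT\asymp n+s\lambda$ uniformly in $s$.

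Under the posteriors given these data, (2) and Lemma 1 therefore yield
$$
\rho(g)\asymp_Ps\|d\|_\infty+A_2,\qquad A_2\lesssim_P\mathcal E,\qquad
\big|\mathcal E-s\|d\|_\infty\big|\le\|\xi\|_\infty+O_P(A_2).
$$
Thus $\mathcal E\to0$ in posterior probability if and only if $\rho(g)\to0$ in posterior probability. ∎

**Proof of Lemma 4.** With $r=e^y$, the logarithm of the likelihood in (1) has mixed derivative in $(h,y)$ equal to
$$
\frac{me^y}{2(h+e^y)^2}\in\big(0,\ me^{-y}/2\big].
$$
Positivity shows that $Q_r$ is stochastically increasing in $r$. For $r,r'\in J$, the upper bound shows that the oscillation of $\log(dQ_r/dQ_{r'})$ on $I$ is at most
$$
C\,\frac{mV}{\epsilon\bar R}\,\tau\log n=O(n^{-1/2}\log^2n),
$$
because $\bar R\ge\lambda/n\gtrsim\|d\|_2^2$. This is eventually less than $\log2$. Since $B_2(\epsilon)\subset I$, inequality (6) follows.

Let $r'\le r$. Both $I$ and $B_1(\epsilon)$ are lower intervals, so their probabilities under $Q_r$ are no larger than under $Q_{r'}$. Then (6) gives $Q_r(B_2(\epsilon))\le2Q_{r'}(B_2(\epsilon))$, which is trivial if $\pi_n(I)=0$. Adding the bounds for $B_1$ and $B_2$ completes the proof. ∎

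**Proof of Lemma 5.** We use a Cramér-type theorem of Rudzkis, Saulis and Statulevičius, in the form given by Döring, Jansen and Schubert (2022, Theorem 2.1). Suppose $L$ has mean zero and variance one, and its $j$th cumulant is bounded in absolute value by $(j-2)!/D^{j-2}$ for all $j\ge3$. Then, with universal constants,
$$
P(L\ge t)=\Phi(-t)\,e^{O(t^3/D)}\{1+O((t+1)/D)\},\qquad0\le t\le D/C .
$$

Put $\zeta_1=T/(\sigma_0^2\theta)-1$, $\zeta_2=S/(\sigma_0^2q)-1$ and $L=(\zeta_1-\zeta_2)/\tau$. Then $L$ has mean zero and variance one. The $j$th cumulant of $T/\sigma_0^2$ is $2^{j-1}(j-1)!(p+j\lambda)$. So the $j$th cumulant of $L$ is bounded in absolute value by
$$
2^{j-1}j!\,(\theta^{1-j}+q^{1-j})\,\tau^{-j}\le(j-2)!\,(C/\sqrt n)^{j-2}.
$$
The theorem therefore applies to $\pm L$ with $D\asymp\sqrt n$.

By Gaussian concentration for $\sqrt T$ and $\sqrt S$, both $|\zeta_i|\le n^{-1/3}$ outside an event of probability at most $Ce^{-n^{1/3}/C}=o(\Phi(-\log n))$. Outside that event, expanding the logarithms gives $|\Delta-L|\le Cn^{-1/6}$. Finally, $\Phi(-t\pm Cn^{-1/6})/\Phi(-t)\to1$ uniformly on $[0,\log n]$. ∎

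**Proof of Theorem 2.** Let $F_n(\epsilon)=\{Q_R(B(\epsilon))>\epsilon\}$. The sets $B(\epsilon)$ grow as $\epsilon$ decreases. So by Lemma 3, consistency is equivalent to $P_0(F_n(\epsilon))\to0$ for all $\epsilon$.

Likewise, strong consistency is equivalent to $\sum_nP_0(F_n(\epsilon))<\infty$ for all $\epsilon$. Sufficiency is the first Borel–Cantelli lemma. Necessity is the second, applied to independent samples.

Write $t_n=t_n(\epsilon)$. It remains to show that, for large $n$,
$$
P_0(F_n(3\epsilon))\le2\Phi(-t_n)+n^{-2},\qquad
\Phi(-t_n)\le2P_0(F_n(\epsilon/3))+n^{-2}. \tag{9}
$$
Both are trivial when $B(\epsilon)=\emptyset$, so we may use Lemmas 4 and 5.

The first inequality is trivial if $t_n=0$, so let $t_n>0$. If $-t_n<\Delta\le0$, then $Q_R(B(\epsilon))\le\epsilon$ by the definition of $t_n$. If $0\le\Delta\le\log n$, then $Q_R(B(\epsilon))\le3\bar Q(B(\epsilon))\le3\epsilon$ by Lemma 4. Hence
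$$
F_n(3\epsilon)\subset\{\Delta\le-\min(t_n,\log n)\}\cup\{\Delta>\log n\},
$$
and Lemma 5 gives the first inequality.

The second inequality is trivial if $t_n\ge\log n$. Otherwise, suppose $-\log n\le\Delta<-t_n$. There is then a $t\in[t_n,-\Delta)$ with $Q_{\bar Re^{-t\tau}}(B(\epsilon))>\epsilon$. Lemma 4 gives $Q_R(B(\epsilon))>\epsilon/3$, so $F_n(\epsilon/3)$ occurs. Lemma 5 completes the proof of (9). ∎

For later use, we record two consequences of Theorem 2.

- **(N)** Consistency implies $\bar Q(B(\epsilon))\to0$ for every $\epsilon$. Indeed, for each $\epsilon'\le\epsilon$ we eventually have $t_n(\epsilon')>0$, and hence $\bar Q(B(\epsilon))\le\epsilon'$.
- **(S)** If $\sup_{r\in J}Q_r(B(\epsilon))\to0$ for every $\epsilon$, then eventually $t_n(\epsilon)\ge\log n$, so the posterior is strongly consistent.

**Proof of Lemma 6.** Under $Q_{e^y}$, the density of $x$ is $f(x)e^{\ell(x-y)}/M(y)$, where
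$$
\ell(u)=-\frac p2u-\frac m2\log(1+e^{-u}),\qquad0<-\ell''(u)\le\frac m2e^{-|u|}. \tag{10}
$$
Both $\ell'$ and $\ell''$ are bounded, which justifies the differentiations below.

*Part 1.* This is Efron's argument. Concavity of $\ell$ makes the law of $x$ increase with $y$ in likelihood ratio order. The density of $u=x-y$ is proportional to $f(u+y)e^{\ell(u)}$, so log-concavity of $f$ makes the law of $u$ decrease with $y$ in that order. Thus $0\le x_{y'}(v)-x_y(v)\le y'-y$ for $y'\ge y$. In particular, $0\le\mu'\le1$.

*Part 2.* A nonnegative variable with a log-concave density has an increasing failure rate. If its mean is $\mu$, then (Barlow and Proschan, 1975, Chapter 4)
$$
P(x>t)\ge e^{-t/\mu}\quad(0\le t<\mu),\qquad Ex^k\le k!\,\mu^k\quad(k=1,2,\dots). \tag{11}
$$
The first bound gives Part 2.

*Part 3.* If $\mu>1/2$, then $\mu'/\mu\le2$ by Part 1. Suppose $\mu\le1/2$. Then (11) gives $\operatorname{Var}x\le\mu^2$ and $Ee^x\le2$.

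The function $M$ is a convolution of log-concave functions, so it is log-concave (Prékopa, 1973). Since $(\log M)''=E\ell''(x-y)+\operatorname{Var}\ell'(x-y)$, we get
$$
\operatorname{Var}\ell'(x-y)\le\frac m2Ee^{-|x-y|}\le\frac m2e^{-|y|}Ee^x\le me^{-|y|}.
$$
Finally, $\mu'=-\operatorname{Cov}(x,\ell'(x-y))$, so the Cauchy–Schwarz inequality gives $|\mu'|\le\mu\,(me^{-|y|})^{1/2}$. ∎

**Proof of Theorem 3.** At indices where $\pi_n$ is a point mass, $Q_r$ does not depend on $r$ and the comparisons below are trivial. So assume that $f$ exists.

*Part 1.* Let $y=\log R$, $\bar y=\log\bar R$ and $\delta=|y-\bar y|$. Take $U$ uniform on $(0,1)$ and independent of $(Y,W,Z)$. Set $x=x_y(U)$, $\bar x=x_{\bar y}(U)$ and $\bar g=e^{\bar x}-1$. By Lemmas 2 and 6, $|x-\bar x|\le\delta=O_P(1)$.

Since $q+\theta\ge n$, we have $e^{-|\bar y|}\le2\min(q,\theta)/n$. The same two lemmas therefore give
$$
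|\log\mu(y)-\log\mu(\bar y)|\le\delta\big\{2+Ce^{\delta/2}\min(q,\theta)^{1/2}\big\}=O_P(1).
$$
By Part 2 of Lemma 6 and Markov's inequality,
$$
x\asymp_P\mu(y)\asymp_P\mu(\bar y)\asymp_P\bar x.
$$
As $e^x-1\asymp e^x\min(x,1)$ for $x\ge0$, it follows that $g\asymp_P\bar g$.

Changing $g$ by a factor of at most $K$ changes each of $s$, $1-s$ and $\rho$ by a factor of at most $K$. Hence $\rho(g)\asymp_P\rho(\bar g)$, and Theorem 1 applies.

*Part 2.* Necessity is (N). Conversely, assume $\bar Q(B(\epsilon))\to0$ for every $\epsilon$. Fix $\epsilon$, take $n$ large with $B(\epsilon)\ne\emptyset$, and let $r\in J$.

By Lemma 6, corresponding quantiles of $h$ under $Q_r$ and $\bar Q$ differ by a factor of at most two. Thus
$$
Q_r(B_1(\epsilon))\le\bar Q(B_1(\epsilon/2)),\qquad Q_r(B_2(\epsilon))\le Q_r(h<V/\epsilon)\le\bar Q(I).
$$
Combining the second bound with (6) gives $Q_r(B_2(\epsilon))^2\le2\bar Q(B_2(\epsilon))$. Now (S) applies. ∎

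**Proof of Theorem 4.** In Parts 1 and 2 we have $1+g^*\ge\lambda/p$, so $s\lambda/n\le1$ at $g^*$. The displayed rates are therefore of order $\rho(g^*)$. By Theorem 3, it suffices in those parts to prove $g\asymp_Pg^*$ under $\bar Q$.

*Part 1.* Put $p'=p+c-2$, $q'=m-p'$ and $\kappa=\min(p,q)^{-1/2}$. By assumption, $p'$ and $q'$ are positive. We use a version of the beta transformation of SKG.

Ignoring the truncation, $u=\bar R/h$ has density proportional to $u^{p'/2-1}(1+u)^{-m/2}$. This is the law of a ratio $\chi^2_{p'}/\chi^2_{q'}$ of independent variables. Hence $x$ is distributed as $x_0+\kappa H$ conditioned to be at least $x_G$, where
$$
x_0=\log(1+\lambda/p),\qquad x_G=\log(1+G),\qquad
H=\frac{\log(\chi^2_{q'}/q)-\log(\chi^2_{p'}/p)}\kappa .
$$

It suffices to prove the claim along a further subsequence of any given subsequence. We may thus assume that each of $p$ and $q$ is constant or tends to infinity, and that $p/q$ converges in $[0,\infty]$. Then $H$ converges in law to a continuous distribution with support $\mathbb R$. The limit is normal if both diverge, and is built from log-gamma variables otherwise.

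Let $v=(x_G-x_0)/\kappa$, $v_+=\max(v,0)$ and $x_1=\max(x_0,x_G)$. The survival function of $H$ is log-concave. So for $t>0$,
$$
\bar Q(x>x_1+t\kappa)\le\frac{P(H>v_++t)}{P(H\ge v_+)}\le\frac{P(H>t)}{P(H\ge0)} .
$$
Also $\bar Q(x<x_1-t\kappa)\le P(H<-t)$, because $x\ge x_G$ and the conditioning makes $H$ stochastically larger. Thus $x=x_1+O_P(\kappa)$.

For $0<\eta\le1$, the event $\{x\le\eta\kappa\}$ is null unless $x_G\le\eta\kappa$. In that case $v\le1$, and
$$
\bar Q(x\le\eta\kappa)\le\frac{P(v\le H\le v+\eta)}{P(H\ge1)} .
$$
The limiting distribution function of $H$ is uniformly continuous, so $\kappa\lesssim_Px$.

It follows that $x\asymp_Px_1+\kappa$ and $e^x\asymp_Pe^{x_1}$. Since $\kappa\le1$,
$$
g\asymp_Pe^{x_1}\min(x_1+\kappa,1)\asymp e^{x_1}-1+\kappa\asymp g^* .
$$

*Part 2.* Let $\nu=n+\lambda$, so that $h+\bar R=g+\nu/q$. Under $\bar Q$, the log density of $\log g$ has derivative $(\psi_+-\psi_-)/2$, where
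$$
\psi_+=\frac ng-\frac1h+\frac{(q+a-1)\bar R\,g}{h(h+\bar R)},\qquad\psi_-=\frac{(p+1)g}{h+\bar R}.
$$
Since $q$ is an integer and $a$ is fixed, $q+a>1$ implies $q+a-1\asymp q$. Hence, uniformly in $g>0$,
$$
\psi_+\asymp\frac ng+\frac{\theta g}{h(g+\nu/q)},\qquad
\frac{\psi_+}{\psi_-}\asymp\frac n{pg}+\frac{n\nu}{pqg^2}+\frac\theta{ph}\asymp\frac\nu{pg}+\frac{n\nu}{pqg^2}.
$$
For the last step, use $n+\theta\asymp\nu$ when $g\ge1$. When $g\le1$, the term $n\nu/(pqg^2)$ dominates both sides.

Because $n/(pq)=1/p+1/q$ and $\nu/p\ge1$, we have $\nu/p+\sqrt{n\nu/(pq)}\asymp g^*$. So for a large constant $K$,
$$
\psi_-\le\psi_+/2\quad(g\le g^*/K),\qquad\psi_+\le\psi_-/2\quad(g\ge Kg^*).
$$

We next bound the dominant term from below in each region. If $g\le1$, then $\psi_+\ge n-1$. If $1\le g\le g^*$, then $g\le2\nu$, so $\psi_+\gtrsim(n+\theta)/\nu\ge1$. If $g\ge g^*$, then $g\ge\nu/p$, so $\psi_-\ge pq/n\ge1/2$.

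The derivative of the log density is therefore at least some constant $\eta>0$ for $g\le g^*/K$, and at most $-\eta$ for $g\ge Kg^*$. Comparing each tail with its translate gives
$$
\bar Q\big(|\log(g/g^*)|>\log K+t\big)\le2e^{-\eta t},
$$
as required.

*Part 3.* Since $q+a\asymp q$, Lemma 2 gives $1+\hat g\asymp_P\theta/p=1+\lambda/p$. Thus $s\lambda/n=O_P(1)$, and the second term of (3) is $O_P(w)$. Apply the last assertion of Theorem 1. ∎

**Proof of Corollary 1 and of the table.** By (4), $w\to0$. The bias terms in Theorem 4 have orders
$$
b_G=\frac{\|d\|_\infty}{1+G+(n/p)\|d\|_2^2},\qquad
b_{\rm ZS}=\frac{\|d\|_\infty}{(n/p)(1+\|d\|_2^2)+\sqrt{(n/q)(1+\|d\|_2^2)}},
$$
with $G=0$ in the empirical Bayes case. Since $\|d\|_\infty\le\|d\|_2$,
$$
b_0\le\min\{\|d\|_\infty,\sqrt{p/n},\,1/\|d\|_2\},\qquad
b_{\rm ZS}\le\min\{\|d\|_\infty,\,p/n,\sqrt{q/n},\,1/\|d\|_2\}.
$$

Hence $b_0$ stays away from zero along a subsequence exactly when $\|d\|_\infty$, $p/n$ and $1/\|d\|_2$ all do. The same is true of the left side of (C), which also shows that (C) is the condition of SKG when $p/n\to\alpha<1$. For $b_{\rm ZS}$, and for the expression in Corollary 1, the quantity $q/n$ is added to this list. Strong consistency under (A2) follows from Theorem 3.

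For a given $\|d\|_2$, both bias terms are largest when $d$ is a multiple of $\mathbf e_1$. The maximum of $b_G$ is $\frac12\sqrt{p/\{n(1+G)\}}$. The maximum of $b_{\rm ZS}$ has order $\min\{p/n,\sqrt{q/n}\}$, and this order is attained at $d=\mathbf e_1$. ∎

**Proof of Theorem 5.**

*Part 1.* If (C) fails, there are $\eta>0$ and a subsequence along which $p\ge\eta n$, $\|d\|_\infty\ge\eta$ and $\bar R\le1/\eta$. For $h_0>1+K$, bounding the normalizing constant in (1) below by its part over $[0,K]$ gives
$$
\bar Q(h\ge h_0)\le\Big(\frac{1+K}{h_0}\Big)^{\eta n/2}(1+1/\eta)^{m/2}e^{Kn}.
$$
This tends to zero for a large fixed $h_0$. Since $\{h<h_0\}\subset B(\eta/h_0)$, the posterior is inconsistent by (N).

*Part 2, when (8) holds.* Choose $x_0,A>0$ such that, on $[x_0,\infty)$, the density $f$ is positive and nonincreasing and $f(x+1)\ge e^{-A}f(x)$. Then $f(x)\le e^{A(u+3-x)}f(u+2)$ for $x_0\le x\le u$. Since $f$ integrates to one, it follows that
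$$
\int_0^ue^{(A+1)(x-u)}f(x)\,dx\le Cf(u+2),\qquad u\ge x_0. \tag{12}
$$

Fix $\epsilon$ and consider indices with $B(\epsilon)\ne\emptyset$, so that $\|d\|_\infty+V>\epsilon$. Put
$$
u_n=\max\big\{x_0,\ \log\{(\|d\|_\infty+V)/\epsilon\}\big\}.
$$
Then $B(\epsilon)\subset\{x\le u_n\}$. By the preceding proof, (C) gives $p\|d\|_\infty/\theta\to0$. Also $pV/\theta\lesssim p\log(2p)/n^2\to0$. Hence $e^{u_n}=o(\theta/p)$.

Uniformly over $r\in J$ we have $r\sim\theta/q$. So, uniformly over $r\in J$ and $x\le u_n+2$, the derivative
$$
\ell'(x-\log r)=\frac{(q+a)r-ph}{2(h+r)}
$$
has numerator asymptotic to $\theta$ and denominator $o(\theta)$. It is therefore at least some $k_n\to\infty$. Once $k_n\ge A+1$, comparison with the interval $[u_n+1,u_n+2]$ and (12) give
$$
Q_r(x\le u_n)\le\frac{\int_0^{u_n}e^{k_n(x-u_n)}f(x)\,dx}{e^{k_n}f(u_n+2)}\le Ce^{-k_n}.
$$
Strong consistency follows from (S).

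*Part 2, when (8) fails.* Fix $n\ge2$ with $m>p$, so that $\int e^{\ell}<\infty$. We claim that for every $L>0$ there are arbitrarily large $y$ with
$$
Q_{e^y}(x\le y-L)\ge1/2. \tag{13}
$$
This is clear if $f$ is eventually zero. Otherwise, take $x_j\to\infty$ with $f(x_j+1)/f(x_j)\to0$, and put $y=x_j+1+L$. By monotonicity of $f$,
$$
Q_{e^y}(x>x_j+1)\le\frac{f(x_j+1)\int_{\mathbb R}e^{\ell(u)}du}{f(x_j)\int_{-L-2}^{-L-1}e^{\ell(u)}du}\to0\qquad(j\to\infty),
$$
which proves the claim.

Now let $d=D\mathbf e_1$ with $D\ge n$. There is a constant $C_n$, independent of $D$, with $\bar R\le C_nV$. Choose $L$ with $C_ne^{-L}<1/2$. As $D$ varies, $\log\bar R$ takes all large values, so we can choose $D=D_n$ for which $y=\log\bar R$ satisfies (13). Then $\bar Q(h<V/2)\ge1/2$.

If $h<2$, then $D/h>1$. If $2\le h<V/2$, then $gV/h^2\ge V/(2h)>1$. Thus $\bar Q(B(1))\ge1/2$ for all large $n$, and the posterior is inconsistent by (N). Since $D_n\to\infty$, condition (C) holds. ∎
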